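# Curve Forecasting at the Parametric Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasting a functional autoregression is regarded as a nonparametric problem, even when a single predictive factor drives the dynamics. We show that with finitely many factors the problem is typically parametric. For every innovation covariance of infinite rank, for arbitrary factor weights, and for almost every choice of loadings, a feasible forecast is asymptotically equivalent to least squares on the true predictive factors. Its squared error is of order $1/n$ in probability.

The result rests on a general bound for Hilbert–Schmidt autoregressions with sub-Gaussian innovations. The cost of learning the optimal forecast is controlled by how well that forecast can be reconstructed in hindsight, from the realized curve. The bound also covers infinitely many factors.

In a one-factor model we find the minimax rate as a function of the roughness of the loading, and the threshold at which it becomes parametric. We also prove that principal components and the predictive factors of Kargin and Onatski, however tuned, are polynomially slower on processes for which the new forecast has rate $1/n$.

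KEY WORDS: Functional autoregression; Predictive factor; Canonical correlation; Reduced-rank regression; Cameron–Martin space; Minimax rate

# 1 Introduction

Yield curves, daily load profiles and annual temperature cycles are time series whose values are functions. The basic model for such series is the Hilbertian autoregression of Bosq (2000):

$$f_{t+1}=\rho f_t+\varepsilon_{t+1}. \tag{1}$$

The innovations are i.i.d. with covariance operator $C$, and $f_t$ has covariance operator $\Gamma$. Having observed $f_1,\dots,f_n$, a forecaster wants to come as close as possible to the optimal forecast $\rho f_n$.

Kargin and Onatski (2008) argued that the dimension of this problem should be reduced according to predictive content rather than variance. They wrote $\rho f_t=\sum_i\langle b_i,f_t\rangle a_i$, with *predictive factors* $\langle b_i,f_t\rangle$, *weights* $b_i$ and *loadings* $a_i$, and estimated the leading terms. They obtained the rate $n^{-1/6}$, up to logarithms, for the squared error, and left open how this compares with principal components. Simulations by Didericksen et al. (2012) found no advantage. We ask whether a search for predictive directions can improve the rate of forecasting, and by how much.

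The known theory suggests that it cannot. Even with one factor, the weight $b$ is the slope in a functional linear regression. If the eigenvalues of $\Gamma$ decay as $j^{-p}$ and $b$ has smoothness $s$, the familiar rate is $n^{-(p+2s)/(p+2s+1)}$. Crambes and Mas (2013) proved minimax results of this type for regression with functional responses, and Mas and Roche (2026) proved them for model (1).

However, the response in (1) is a whole curve. Suppose that $f_{t+1}=\langle b,f_t\rangle a+\varepsilon_{t+1}$. Generalized least squares recovers yesterday's factor $\langle b,f_t\rangle$ from today's curve with error variance $1/\langle a,C^{-1}a\rangle$. This variance is zero unless $a$ lies in the Cameron–Martin space $\operatorname{Im}C^{1/2}$, which is a null set for the Gaussian law with covariance $C$. Neither $a$ nor $C$ is known, but $n$ curves suffice to whiten a number of directions proportional to $n$. For a typical loading this brings the variance down to order $1/n$. The regression of the recovered factor on $f_t$ is then nearly noiseless. Because $\Gamma$ has finite trace, its prediction error is $o(1/n)$ for every $b$.

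Five theorems develop this idea. Theorem 1 bounds the error of a three-step forecast for a general Hilbert–Schmidt operator $\rho$. Theorem 2 is the main result. With $k$ factors and almost any loadings, the forecast is as accurate, to first order, as if the weights were known. It needs no smoothness of the weights, no decay rate or spacing of eigenvalues, and no knowledge of $k$. Theorem 3 treats infinitely many factors. Theorem 4 shows that, when the loading has roughness $\kappa\in(0,1]$, the minimax rate is

$$n^{-\min\{1,\ (1+\kappa)p/(p+1)\}}.$$

Theorem 5 shows that principal components, ridge regression and the original predictive factors do not benefit from roughness.

Several strands of earlier work are relevant. Mas and Roche (2026) assume that $C^{-1/2}\rho$ is bounded, which places the loadings in the Cameron–Martin space. Our results concern the opposite case and do not contradict their lower bound. Otto and Winter (2026) obtain root-$n$ rates in a finite-rank model by assuming that the factors are uncorrelated with the rest of the regressor. This puts the weights in the span of the singular functions of the cross-covariance and removes the inverse problem. We leave the weights unrestricted.

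Our first step is a canonical correlation analysis. Its use in reduced-rank regression and time series goes back to Anderson (1951) and Box and Tiao (1977). Regularized versions are due to Vinod (1976) and Leurgans et al. (1993), and He et al. (2010) apply it to functional regression. The bound in Theorem 1 has the form found by Kakade and Foster (2007) for multi-view regression. They take the canonical directions as known, whereas we estimate them from one dependent sample. Delaigle and Hall (2012) showed that shifts outside the Cameron–Martin space permit near-perfect classification of curves, and Paul et al. (2008) proposed denoising a response before regressing it. The gain we find resembles the benefit of many tasks in representation learning (Maurer et al., 2016). To our knowledge, the parametric forecasting rate, its threshold, and the separation from the existing methods are new.

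Section 2 describes the forecast and states the general results. Section 3 works out the one-factor example. Section 4 concludes, and the Appendix contains the proofs.

# 2 The canonical factor analysis

Let $H$ be a real separable Hilbert space. We write $A'$ for the adjoint of an operator, $\|A\|$, $\|A\|_2$ and $\|A\|_1$ for its uniform, Hilbert–Schmidt and trace norms, and $|a\rangle\langle b|$ for the map $g\mapsto\langle b,g\rangle a$. For a nonnegative operator, $A_\beta=A+\beta I$. Following Kargin and Onatski, we put $\|A\|_{\Gamma,2}^2=\operatorname{tr}(A\Gamma A')$. The excess mean squared error of the rule $f_t\mapsto Af_t$ is then $\|A-\rho\|_{\Gamma,2}^2$.

**Assumption 1** *The operator $\rho$ is Hilbert–Schmidt and stable, that is, $\|\rho^j\|<1$ for some $j$. The sequence $\{f_t\}$ is the stationary solution of (1). The innovations are i.i.d. and have the form $\varepsilon_t=\sum_j\xi_{tj}g_j$ with $\sum_j\|g_j\|^2<\infty$. The scores $\xi_{tj}$ are independent, have mean zero and variance one, and satisfy $Ee^{x\xi_{tj}}\le e^{\tau^2x^2/2}$ for all real $x$. The operator $C$ has infinite rank.*

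Gaussian innovations have this form with $\tau=1$.

**Notation 1** *Let $S=\rho\Gamma\rho'=\Gamma-C$ be the covariance of the optimal forecast. For $\beta>0$ put*

$$N(\beta)=\operatorname{tr}(CC_\beta^{-1}),\qquad K(\beta)=\operatorname{tr}(S\Gamma_\beta^{-1}),\qquad M(\beta)=\sum_{h\ge1}\|\Gamma_\beta^{-1/2}\rho^hC^{1/2}\|_2 .$$

The function $N(\beta)$ counts the directions of the noise that are visible at resolution $\beta$. It increases to infinity as $\beta\downarrow0$, while $\beta N(\beta)\to0$. The function $K(\beta)$ is a sum of squared regularized canonical correlations, and serves as an effective number of factors. The function $M(\beta)$ measures serial dependence. Since $S=\sum_{h\ge1}\rho^hC\rho'^h$, the squares of its terms add up to $K(\beta)$.

**Definition 1** *For a Hilbert–Schmidt operator $L$ let*

$$\psi(\beta,L)=E\|\rho f_t-Lf_{t+1}\|^2+\beta\|L\|_2^2=\|\rho-L\rho\|_{\Gamma,2}^2+\operatorname{tr}(LC_\beta L').$$

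*The **hindsight error** is $\psi(\beta)=\min_L\psi(\beta,L)=\operatorname{tr}(S-S\Gamma_\beta^{-1}S)$.*

We now define the forecast. Let $\ell=\lceil\log^2n\rceil$ and $m=\lfloor(n-\ell-1)/3\rfloor$. Split the dates $1,\dots,3m$ into consecutive blocks $T_1,T_2,T_3$ of length $m$. For a set of dates $T$, let $\hat\Gamma$, $\hat\Gamma^+$ and $\hat F$ be the averages over $t\in T$ of $|f_t\rangle\langle f_t|$, $|f_{t+1}\rangle\langle f_{t+1}|$ and $|f_{t+1}\rangle\langle f_t|$. Fix $\delta\in(0,\delta_0]$, where $\delta_0$ is the constant of Lemma 1 and depends only on $\tau$.

### Step 1. Reading the factors from the next curve

On the block $T_1$, choose $\hat\beta$ so that $\operatorname{tr}(\hat\Gamma\hat\Gamma_{\hat\beta}^{-1})=\delta m$. Let $\hat W$ be the span of the solutions $w$ of

$$\hat F\hat\Gamma_{\hat\beta}^{-1}\hat F'w=r\,\hat\Gamma^+_{\hat\beta}\,w\qquad\text{with } r>1/2 .$$

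If no such $\hat\beta$ exists, put $\hat W=\{0\}$.

### Step 2. Estimating the weights

On the block $T_2$, run a ridge regression of $\langle w,f_{t+1}\rangle$ on $f_t$ for each $w\in\hat W$. The slopes form the space

$$\hat V=\hat\Gamma_\alpha^{-1}\hat F'\hat W .$$

Except in Theorem 4, we take $\alpha=1/n$.

### Step 3. Estimating the loadings

Minimize

$$\frac1{|T|}\sum_{t\in T}\|f_{t+1}-Af_t\|^2+\frac1n\|A\|_2^2$$

over operators with $\operatorname{Im}A'\subset\hat V$. Denote the solution by $\hat\rho$ when $T=T_3$, and by $\hat\rho_*$ when $T=T_1\cup T_2\cup T_3$. The forecast is $\hat\rho f_n$ or $\hat\rho_*f_n$.

The weights of Kargin and Onatski also have the form $\hat\Gamma_\alpha^{-1}\hat F'w$, with $w$ an estimated loading. The essential change is that Step 1 chooses $w$ to cancel the noise.

Define $\beta_n^-<\beta_n^+$ by $N(\beta_n^-)=2\delta m$ and $N(\beta_n^+)=\delta m/2$. Both are $o(1/n)$.

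**Theorem 1** *Let Assumption 1 hold and suppose that $M(\beta_n^-)^2=o(n)$. Then both $\|\hat\rho-\rho\|_{\Gamma,2}^2$ and $\|(\hat\rho-\rho)f_n\|^2$ are*

$$O_P\Big(\psi(\beta_n^+)+\frac{1+K(\beta_n^-)}{n}\Big).$$

The bound contains no term for the smoothness of the weights. The condition on $M$ always holds when $\rho$ has finite rank. In general, splitting the series for $M$ at a lag of order $\log(1/\beta)$ gives $M(\beta)^2=O(1+K(\beta)\log(1/\beta))$. If the eigenvalues of $C$ decay polynomially, the condition therefore holds whenever $K(\beta_n^-)=o(n/\log n)$.

Suppose now that there are $k$ predictive factors, that is, $S$ has rank $k$. Replacing $\rho$ by zero on $\operatorname{Ker}\Gamma$ does not change the process. We can then write $\rho=AB'$, where $A,B:\mathbb R^k\to H$ collect the loadings and the weights, $B'\Gamma B=I$ and $S=AA'$. The Woodbury identity gives

$$\psi(\beta)=\operatorname{tr}\big[A(I+A'C_\beta^{-1}A)^{-1}A'\big]. \tag{2}$$

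Thus $\psi(\beta)\to0$ exactly when no nonzero combination of the loadings lies in $\operatorname{Im}C^{1/2}$. We use a quantitative form of this property.

**Definition 2** *A finite-dimensional subspace $\mathcal A\subset H$ is **rough** if there is $c>0$ such that $\langle a,C_\beta^{-1}a\rangle\ge cN(\beta)\|a\|^2$ for all $a\in\mathcal A$ and all sufficiently small $\beta$.*

Roughness is relative to the noise. It says that the loadings are no smoother than a typical innovation, as measured by $C$. For Brownian bridge innovations even the constant function is rough, since its sine expansion gives $\langle1,C_\beta^{-1}1\rangle\ge4N(\beta)$.

Our benchmark is the infeasible least squares regression on the true factors,

$$\tilde\rho=\hat FB(B'\hat\Gamma B)^{-1}B',$$

computed on $T_1\cup T_2\cup T_3$. Let $\zeta_1,\dots,\zeta_k$ be independent centered Gaussian elements of $H$ with covariance $C$.

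**Theorem 2** *(a) Let Assumption 1 hold. Suppose that there are $k\ge1$ predictive factors and that their loadings span a rough subspace. Then $\Pr(\dim\hat V=k)\to1$ and*

$$\|\hat\rho_*-\tilde\rho\|_{\Gamma,2}=o_P(n^{-1/2}),\qquad\|(\hat\rho_*-\tilde\rho)f_n\|=o_P(n^{-1/2}).$$

*Moreover, $\|(\hat\rho_*-\rho)f_n\|^2=O_P(1/n)$, and*

$$n\|\hat\rho_*-\rho\|_{\Gamma,2}^2\ \xrightarrow{d}\ \sum_{i=1}^k\|\zeta_i\|^2 ,$$

*a limit with mean $k\operatorname{tr}C$.*

*(b) For any $a_1^0,\dots,a_k^0\in H$ and any $\eta>0$, the span of $a_i=a_i^0+\eta\zeta_i$, $i=1,\dots,k$, is rough almost surely.*

Subspaces of a rough space are rough. Hence, outside a null set of loadings that does not depend on the weights, every stable operator $\sum_{i\le k}|a_i\rangle\langle b_i|$ can be forecast at the parametric rate. An arbitrarily small random perturbation of any given loadings leads to this case.

The cost of not knowing the weights also disappears from the bias–variance trade-off when there are infinitely many factors.

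**Theorem 3** *Let the innovations be as in Assumption 1, and let $b_1,b_2,\dots$ be any elements of $H$ with $\sum_i\|b_i\|^2<\infty$. Let $\rho=\sum_i|a_i\rangle\langle b_i|$, where the $a_i$ are independent centered Gaussian elements with covariance $C$, independent of the innovations. Condition on the event that $\rho$ is stable, which has positive probability. Then, under the joint law of the loadings and the data, both $\|\hat\rho-\rho\|_{\Gamma,2}^2$ and $\|(\hat\rho-\rho)f_n\|^2$ are*

$$O_P\Big(\min_{k\ge0}\Big\{\frac{k+1}n+\sum_{i>k}\langle b_i,Cb_i\rangle\Big\}\Big).$$

Each retained factor costs $1/n$, as an observed regressor would. For example, if $\|b_i\|$ decays geometrically, the error is $O_P(n^{-1}\log n)$, whatever the spectrum of $C$ and the directions of the weights.

# 3 Example

## 3.1 A one-factor model

Let the positive eigenvalues $c_j$ of $C$ be of order $j^{-p}$, with $p>1$. Suppose that there is one factor, and that the squared coordinates of its loading in the eigenbasis of $C$ are of order $j^{\kappa-1}c_j$. Negative values of $\kappa$ correspond to the Cameron–Martin space, and $\kappa=1$ to a rough loading. For $0<\kappa\le1$, formula (2) gives $\psi(\beta)\asymp\beta^{\kappa/p}$.

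Accordingly, fix $p>1$, $\kappa\in(0,1]$ and $D\ge\max(16,2^p)$. Let $\mathcal P$ be the class of Gaussian processes (1) in which $\rho$ has rank one and

$$\|\rho\|\le\tfrac12,\qquad\operatorname{tr}S\ge D^{-1},\qquad D^{-1}j^{-p}\le c_j\le Dj^{-p},\qquad\psi(\beta)\le D\beta^{\kappa/p}\ \text{ for }\beta\le1 .$$

Both $\rho$ and $C$ are unknown.

**Theorem 4** *Let $r_n=n^{-\min\{1,\,(1+\kappa)p/(p+1)\}}$.*

*(a) With $\alpha=r_n$ in Step 2, $\|(\hat\rho_*-\rho)f_n\|^2=O_P(r_n)$ uniformly over $\mathcal P$.*

*(b) There is $c>0$ such that, for every sequence of forecasts $\hat f_{n+1}=\hat f_{n+1}(f_1,\dots,f_n)$,*

$$\liminf_{n\to\infty}\ \sup_{\mathcal P}\ \Pr\big(\|\hat f_{n+1}-\rho f_n\|^2\ge c\,r_n\big)\ge\tfrac12 .$$

As $\kappa\downarrow0$ we recover the usual rate $n^{-p/(p+1)}$ for a bounded weight. Any positive roughness improves the exponent, and the rate is parametric if and only if $\kappa\ge1/p$.

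## 3.2 Comparison with other methods

Compute $\hat\Gamma$ and $\hat F$ on the dates $1,\dots,n-1$, and consider all estimators

$$\check\rho=P\hat Fg(\hat\Gamma),\qquad g(\lambda)=\frac1{\lambda+\alpha}\quad\text{or}\quad g(\lambda)=\frac{\mathbf 1\{\lambda\ge\alpha\}}{\lambda}, \tag{3}$$

where $\alpha>0$ and $P$ is an orthogonal projection. The first choice of $g$ gives ridge regression when $P=I$. It gives the estimator of Kargin and Onatski when $P$ projects on the leading left singular vectors of $\hat F\hat\Gamma_\alpha^{-1/2}$. The second choice gives principal components, with or without projection of the response.

**Theorem 5** *Let Assumption 1 hold with Gaussian innovations and $\rho=|a\rangle\langle b|$, where $\|a\|=1$ and $\langle a,Ca\rangle>0$. Suppose that $\Gamma$ has an eigenbasis $\{e_j\}$ with eigenvalues $\lambda_j\asymp j^{-p}$, and that $\langle b,e_j\rangle^2\asymp j^{-1-2s}$, where $p>1$ and $0<2s<p$. Then for every $\eta>0$ there is $c>0$ such that, for large $n$, with probability at least $1-\eta$, all estimators (3) simultaneously satisfy*

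$$\|\check\rho-\rho\|_{\Gamma,2}^2\ge c\,n^{-(p+2s)/(p+2s+1)} .$$

The bound is simultaneous, so it covers cross-validation and even tuning by an oracle.

Theorems 2 and 5 can hold for the same process. Take any injective $C$ with $c_j\asymp j^{-p}$ and any unit vector $a$ that spans a rough line. Put $\Gamma=C+\sigma^2|a\rangle\langle a|$, and let $b$ be the multiple of $\sum_jj^{-1/2-s}e_j$ with $\langle b,\Gamma b\rangle=\sigma^2$. For small $\sigma$, the operator $|a\rangle\langle b|$ is stable and $\Gamma$ is the stationary covariance. On this fixed process our forecast has rate $n^{-1}$. The exponent available to the methods (3) is close to $1/2$ when $p$ is near $1$ and $s$ is small.

# 4 Conclusion

Choosing directions for their predictive content can change the rate of forecasting, provided that the choice uses the covariance of the innovations. For almost all loadings, finitely many predictive factors can be estimated so accurately that their estimation has no first-order effect on the forecast.

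The results have limits. They assume fully observed curves and independent sub-Gaussian scores, the bounds hold in probability, and we have not computed $\delta_0$. For loadings in the Cameron–Martin space, Step 1 may select nothing. As a safeguard, one can add to $\hat V$ any $q$ weights computed from the first two blocks, such as those of Kargin and Onatski. The proof shows that this adds at most a term of order $q/n$ to the bound of Theorem 1.

# 5 Appendix

We write $x\lesssim y$ if $x\le cy$ for a constant $c$ that does not depend on $n$. For a set of dates $T$, define $X:H\to\mathbb R^T$ by $Xv=|T|^{-1/2}(\langle v,f_t\rangle)_{t\in T}$. Define $Y$ and $Z$ in the same way from $f_{t+1}$ and $\varepsilon_{t+1}$. Then

$$\hat\Gamma=X'X,\qquad\hat F'=X'Y=\hat\Gamma\rho'+X'Z .$$

Put $\|A\|_*^2=\operatorname{tr}(A\Gamma_{1/n}A')=\|A\|_{\Gamma,2}^2+\|A\|_2^2/n$. The function $\psi$ is nondecreasing, and $N$, $K$, $M$ are nonincreasing. Since $\Gamma=C+S$,

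$$N(\beta)\le\operatorname{tr}(\Gamma\Gamma_\beta^{-1})\le N(\beta)+K(\beta),\qquad K(\beta)\le M(\beta)^2. \tag{4}$$

We use the following fact about Gaussian matrices (Vershynin, 2012, Corollary 5.35). If $n_1\ge n_2$, the singular values of an $n_1\times n_2$ standard Gaussian matrix differ from $\sqrt{n_1}$ by at most $\sqrt{n_2}+x$, with probability at least $1-2e^{-x^2/2}$.

## 5.1 Proof of Theorem 1

We need Theorem 3.1 of Krahmer et al. (2014). Let $\xi$ be a vector of independent scores as in Assumption 1, and let $\mathcal M$ be a set of matrices. Let $d$ and $d_2$ be the suprema of their uniform and Hilbert–Schmidt norms, and let $\gamma_2$ be Talagrand's functional of $\mathcal M$ in the uniform norm. Then, with constants $c',c''$ that depend only on $\tau$,

$$\Pr\Big(\sup_{A\in\mathcal M}\big|\|A\xi\|^2-E\|A\xi\|^2\big|\ge c'(\gamma_2^2+\gamma_2d_2+d\,d_2)+x\Big)\le2\exp\Big(-\frac{c''}{d^2}\min\Big\{\frac{x^2}{(\gamma_2+d_2)^2},\,x\Big\}\Big). \tag{5}$$

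By the majorizing measure theorem (Talagrand, 2005), the $\gamma_2$ functional of the unit ball in the metric $\|Q^{1/2}(x-y)\|$ is at most an absolute constant times $(\operatorname{tr}Q)^{1/2}$.

Let $\Omega$ be the covariance of $(f_t,f_{t+1})$ on $H\oplus H$. Let $\hat\Omega$ be its sample version on $m$ consecutive dates.

**Lemma 1** *There is $\delta_0=\delta_0(\tau)>0$ with the following property. Let $\beta=\beta_m$ be nonrandom, with $N(\beta)\le2\delta_0m$ and $M(\beta)^2=o(m)$. Then, with probability tending to one,*

$$\tfrac45\,\Omega_{\beta'}\le\hat\Omega_{\beta'}\le\tfrac65\,\Omega_{\beta'}\qquad\text{for all }\beta'\ge\beta. \tag{6}$$

*In addition, $\operatorname{tr}(\hat\Gamma\Gamma_\beta^{-1})=N(\beta)+o_P(m)$.*

**Proof:** Write $\varepsilon_t=G\xi_t$, so that $GG'=C$, and let $Jx=(x,\rho x)$. Then

$$\Omega_\beta^{-1/2}(f_t,f_{t+1})=\sum_{h\ge0}\Theta_h\xi_{t+1-h},\qquad\Theta_0=\Omega_\beta^{-1/2}(0,G),\quad\Theta_h=\Omega_\beta^{-1/2}J\rho^{h-1}G\ \ (h\ge1).$$

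Put $w_h=\|\Theta_h\|_2$ and $w=\sum_hw_h$. We have $\sum_h\Theta_h\Theta_h'=\Omega\Omega_\beta^{-1}\le I$. Since $\Omega\le2(\Gamma\oplus\Gamma)$, (4) gives $w_0^2+w_1^2\le4N(\beta)+4M(\beta)^2$. Since $J\Gamma J'\le\Omega$, we have $J\Gamma_\beta J'\le\|J\|^2\Omega_\beta$, and hence $\sum_{h\ge2}w_h\le\|J\|M(\beta)$. Therefore $w^2/m\le16\delta_0+o(1)$.

For $\|x\|\le1$, let $A_x$ map the array of scores to the vector with entries $m^{-1/2}\langle x,\Omega_\beta^{-1/2}(f_t,f_{t+1})\rangle$. For this family the supremum in (5) equals $\|\Omega_\beta^{-1/2}(\hat\Omega-\Omega)\Omega_\beta^{-1/2}\|$, and $d_2\le1$. Summing over lags and using the Cauchy–Schwarz inequality, we get

$$m\|A_x\|^2\le\Big(\sum_h\|\Theta_h'x\|\Big)^2\le\langle x,Qx\rangle,\qquad Q=w\sum_{h:\,w_h>0}\frac{\Theta_h\Theta_h'}{w_h}.$$

As $A_x$ is linear in $x$ and $\operatorname{tr}Q=w^2$, the functional $\gamma_2$ is at most an absolute constant times $\sqrt{\delta_0}+o(1)$. Also $d\le m^{-1/2}(2+\|J\|M(\beta))=o(1)$. For small $\delta_0$, (5) shows that the supremum is at most $1/5$ with probability tending to one. This gives $\pm(\hat\Omega-\Omega)\le\Omega_\beta/5$, which implies (6). Strictly speaking, (5) is applied with finitely many lags and scores. The bounds are uniform in the truncation, and the truncated covariances converge in mean in the trace norm.

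Finally, $\operatorname{tr}(\hat\Gamma\Gamma_\beta^{-1})=\|\mathbf A\xi\|^2$, where $\mathbf A$ maps the scores to $(m^{-1/2}\Gamma_\beta^{-1/2}f_t)_t$. By (4), its mean is $\|\mathbf A\|_2^2=N(\beta)+o(m)$. As a quadratic form in independent variables with bounded fourth moments, it has variance $\lesssim\|\mathbf A\|^2\|\mathbf A\|_2^2$. This is $o(m)$, because $\|\mathbf A\|\le m^{-1/2}(1+M(\beta))$. QED.

Apply Lemma 1 on $T_1$ at $\beta_n^-$ and $\beta_n^+$. The continuous decreasing function $\operatorname{tr}(\hat\Gamma\hat\Gamma_\beta^{-1})$ is at least $\frac53\delta m+o_P(m)$ at $\beta_n^-$, and at most $\frac58\delta m+o_P(m)$ at $\beta_n^+$. Hence the following event $\mathcal G_n$ has probability tending to one: $\beta_n^-\le\hat\beta\le\beta_n^+$, and (6) holds with $\beta=\beta_n^-$ on each block. On this event (6) also holds on the union of the blocks. We take $n$ so large that $\beta_n^+\le1/n$, and put

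$$\psi_n=\psi(\beta_n^+)+\beta_n^+\|\rho\|_2^2 .$$

**Lemma 2** *On $\mathcal G_n$ the following hold.*

*i) $\dim\hat W\le\min\{4K(\beta_n^-),\operatorname{rank}S\}$.*

*ii) There is an operator $\hat L$ with $\operatorname{Im}\hat L'\subset\hat W$ and $\psi(\hat\beta,\hat L)\le4\psi_n$.*

*iii) Suppose that $\operatorname{rank}\rho=\operatorname{rank}S<\infty$, and that the smallest positive eigenvalue of $S$ is at least $16\psi_n$. Then there is an operator $\hat L$ with $\operatorname{Im}\hat L'\subset\hat W$, $\hat L\rho=\rho$ and $\psi(\hat\beta,\hat L)\le16\psi_n$.*

*In both cases $\hat L$ depends on the data only through $f_1,\dots,f_{m+1}$.*

**Proof:** Put $\beta=\hat\beta$, and consider the quadratic forms

$$G(w)=\langle w,\Gamma_\beta w\rangle,\qquad Q(w)=\min_v\big\langle(-v,w),\Omega_\beta(-v,w)\big\rangle .$$

Model (1) gives $Q(w)\ge\langle w,C_\beta w\rangle$. The sample versions on $T_1$ are $\hat G(w)=\langle w,\hat\Gamma_\beta^+w\rangle$ and $\hat Q(w)=\hat G(w)-\langle w,\hat F\hat\Gamma_\beta^{-1}\hat F'w\rangle$. By (6), each lies between $4/5$ and $6/5$ times its population counterpart.

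On $\hat W$ we have $\hat Q\le\hat G/2$. Hence $Q\le\frac34G$ there, and so $\langle w,Sw\rangle\ge G(w)/4$. In particular $S$ is injective on $\hat W$. Summing over a $G$-orthonormal basis of $\hat W$ gives $\dim\hat W\le4K(\beta)$. This proves i).

Let $\Pi$ be the $\hat G$-orthogonal projection on $\hat W$. Its range and kernel are also $\hat Q$-orthogonal, and $\hat G\le2\hat Q$ on its kernel. Thus, for every $w$,

$$G(w-\Pi w)\le\tfrac52\hat Q(w-\Pi w)\le\tfrac52\hat Q(w)\le3Q(w).$$

Let $L=S\Gamma_\beta^{-1}$ be the minimizer of $\psi(\beta,\cdot)$, and put $\hat L'=\Pi L'$. Let $\{e_j\}$ be an orthonormal basis. Taking $v=\rho'e_j$ in the definition of $Q(L'e_j)$, we obtain $\sum_jQ(L'e_j)\le\psi(\beta)+\beta\|\rho\|_2^2\le\psi_n$. Consequently,

$$\psi(\beta,\hat L)=\psi(\beta)+\sum_jG(L'e_j-\Pi L'e_j)\le4\psi_n .$$

This proves ii).

For iii), let $P$ be the orthogonal projection on $\operatorname{Im}\rho=\operatorname{Im}S$. By ii), $\|(I-\hat L)S^{1/2}\|_2^2\le4\psi_n$, so $\|(I-\hat L)P\|\le1/2$. Hence $P\hat LP$ is invertible on $\operatorname{Im}\rho$, and its inverse has norm at most $2$. Replace $\hat L$ by $(P\hat LP)^{-1}P\hat L$. QED.

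**Lemma 3** *Let $\alpha\ge1/n$ be nonrandom. There is an operator $R$ with $\operatorname{Im}R'\subset\hat V$ such that*

$$\|R-\rho\|_*^2=O_P\Big(\alpha^2\operatorname{tr}(\rho\Gamma_\alpha^{-1}\rho')+\psi_n\frac{N(\alpha)+K(\alpha)}n+\psi_n\Big).$$

*In case iii) of Lemma 2 the last term can be omitted.*

**Proof:** Work on $T_2$. Put $R'=\hat\Gamma_\alpha^{-1}\hat F'\hat L'$ and $\Delta=\hat L\rho-\rho$. Then

$$R'-\rho'=\hat\Gamma_\alpha^{-1}\big(-\alpha\rho'+X'X\Delta'+X'Z\hat L'\big).$$

On $\mathcal G_n$, (6) and $\Gamma_{1/n}\le\Gamma_\alpha$ give

$$\|R-\rho\|_*^2\lesssim\alpha^2\operatorname{tr}(\rho\Gamma_\alpha^{-1}\rho')+\|X\Delta'\|_2^2+\|\Gamma_\alpha^{-1/2}X'Z\hat L'\|_2^2 .$$

The middle term vanishes in case iii). In general it is at most $\frac65(\|\Delta\|_{\Gamma,2}^2+\hat\beta\|\Delta\|_2^2)$. This is $\lesssim\psi_n$, because $\psi(\hat\beta,\hat L)$ bounds both $\|\Delta\|_{\Gamma,2}^2$ and $\hat\beta\|\hat L\|_2^2$.

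For the last term, set $\hat L=0$ whenever its construction fails or $\operatorname{tr}(\hat LC\hat L')>16\psi_n$. This depends only on the first block and changes nothing on $\mathcal G_n$. Then $X'Z\hat L'=m^{-1}\sum_{t\in T_2}|f_t\rangle\langle\hat L\varepsilon_{t+1}|$ is a sum of martingale differences. The last term therefore has expectation at most $16\psi_n\operatorname{tr}(\Gamma\Gamma_\alpha^{-1})/m$. Now use (4). QED.

The next lemma passes from the operator to the forecast. It uses the decomposition of $f_n$ from the proof of Theorem 4 of Kargin and Onatski.

**Lemma 4** *If $\Delta$ depends only on $f_1,\dots,f_{3m+1}$ and $\|\Delta\|_*=O_P(x_n)$, then $\|\Delta f_n\|=O_P(x_n)$.*

**Proof:** Write $f_n=\rho^\ell f_{n-\ell}+y$. The vector $y$ is independent of $\Delta$ and has covariance at most $\Gamma$. Hence $E(\|\Delta y\|^2\mid\Delta)\le\|\Delta\|_*^2$. Also $\|\Delta\rho^\ell\|\le\sqrt n\,\|\rho^\ell\|\,\|\Delta\|_*$, and $\sqrt n\,\|\rho^\ell\|\to0$. QED.

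We now prove Theorem 1. Work on $T_3$, and let $\Pi$ be the projection on $\hat V$ that is orthogonal for the form $\langle v,\hat\Gamma_{1/n}v\rangle$. The solution in Step 3 is $\hat\rho'=\Pi\hat\Gamma_{1/n}^{-1}\hat F'$. Since $\Pi R'=R'$,

$$\hat\rho'-\rho'=(I-\Pi)(R'-\rho')-n^{-1}\Pi\hat\Gamma_{1/n}^{-1}\rho'+\Pi\hat\Gamma_{1/n}^{-1}X'Z .$$

Let $\{v_i\}$ be a $\Gamma_{1/n}$-orthonormal basis of $\hat V$, chosen as a function of $f_1,\dots,f_{2m+1}$. On $\mathcal G_n$, (6) gives

$$\|\hat\rho-\rho\|_*^2\lesssim\|R-\rho\|_*^2+\frac{\|\rho\|_2^2}n+\sum_i\Big\|\frac1m\sum_{t\in T_3}\langle v_i,f_t\rangle\varepsilon_{t+1}\Big\|^2 .$$

The last sum is the squared norm of a square-integrable martingale with predictable variation $\mathcal V=m^{-1}\operatorname{tr}C\sum_i\langle v_i,\hat\Gamma v_i\rangle$. Stopping just before the variation exceeds $y$ shows that the sum exceeds $x$ with probability at most $y/x+\Pr(\mathcal V>y)$. On $\mathcal G_n$ we have $\mathcal V\lesssim\dim\hat V/n\le4K(\beta_n^-)/n$. The sum is therefore $O_P(K(\beta_n^-)/n)$.

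In Lemma 3 with $\alpha=1/n$, the first term is at most $\|\rho\|_2^2/n$, and $N(\alpha)+K(\alpha)=O(n)$. Hence $\|R-\rho\|_*^2=O_P(\psi(\beta_n^+)+1/n)$. Lemma 4 completes the proof. QED.

## 5.2 Proof of Theorem 2

We have $\rho^h=A(B'A)^{h-1}B'$, and the operators $\Gamma_\beta^{-1/2}A$ and $B'C^{1/2}$ are contractions. The matrix $B'A$ has the same nonzero eigenvalues as $\rho$. Therefore $M(\beta)\le\sum_{h\ge0}\|(B'A)^h\|_2<\infty$ uniformly in $\beta$, and $K(\beta)\le k$. Thus Lemmas 1–4 apply.

**Lemma 5** *Suppose that there are $k$ factors, that $\alpha\ge1/n$, that $\psi_n\to0$, and that*

$$x_n^2:=\alpha^2\operatorname{tr}(\rho\Gamma_\alpha^{-1}\rho')+\psi_n\frac{N(\alpha)+k}n+\frac1{n^2}\to0 .$$

*Then $\Pr(\dim\hat V=k)\to1$, $\|\hat\rho_*-\tilde\rho\|_*=O_P(x_n)$ and $\|\tilde\rho-\rho\|_*=O_P(n^{-1/2})$.*

**Proof:** Take $R$ from Lemma 3 in case iii), and put $\hat B=R'A(A'A)^{-1}$. Then $\|\Gamma_{1/n}^{1/2}(\hat B-B)\|_2=O_P(x_n)$. With probability tending to one, $\hat B$ has rank $k$. Since $\dim\hat V\le k$, its columns then span $\hat V$. On the union of the blocks,

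$$\hat\rho_*=\hat F\hat B\,(\hat B'\hat\Gamma_{1/n}\hat B)^{-1}\hat B' .$$

We compare the three factors with those of $\tilde\rho$. By (6),

$$\|\hat F(\hat B-B)\|_2\le\|Y\|\,\|X(\hat B-B)\|_2=O_P(x_n),\qquad\hat B'\hat\Gamma_{1/n}\hat B-B'\hat\Gamma B=O_P(x_n).$$

On $\mathcal G_n$, for large $n$, the operators $\hat FB$, $(B'\hat\Gamma B)^{-1}$ and $\Gamma_{1/n}^{1/2}B$ are bounded by constants. This gives the bound on $\hat\rho_*-\tilde\rho$. The last claim follows from

$$\tilde\rho-\rho=Z'XB\,(B'\hat\Gamma B)^{-1}B',\qquad E\|Z'XB\|_2^2=\frac{k\operatorname{tr}C}{3m}. \tag{7}$$

QED.

**Proof of Theorem 2a):** Roughness gives $A'C_\beta^{-1}A\ge cN(\beta)A'A$. By (2), $\psi(\beta)\le k/(cN(\beta))$, so $\psi_n=O(1/n)$. Also $N(1/n)=o(n)$. Since $\rho$ vanishes on $\operatorname{Ker}\Gamma$, dominated convergence gives $\alpha\operatorname{tr}(\rho\Gamma_\alpha^{-1}\rho')\to0$ as $\alpha\to0$. Hence $x_n^2=o(1/n)$ for $\alpha=1/n$. Lemmas 4 and 5 now give every claim except the limit law.

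The operators $|\varepsilon_{t+1}\rangle\langle B'f_t|$ form a stationary ergodic sequence of martingale differences. Their covariance is that of $(\zeta_1,\dots,\zeta_k)$. The martingale central limit theorem of Billingsley (1961) applies to any finite set of coordinates. The remaining coordinates have uniformly small second moment, because $\operatorname{tr}C<\infty$. Thus $\sqrt{3m}\,Z'XB$ converges in law to $(\zeta_1,\dots,\zeta_k)$. Finally, $3m/n\to1$, and $B'\hat\Gamma B\to I$ by the ergodic theorem. The limit law follows from (7). QED.

**Proof of Theorem 2b):** Let $P_\beta$ be the orthogonal projection on the complement of the span of $C_\beta^{-1/2}a_i^0$, $i\le k$. Let $G_\beta$ be the Gram matrix of the vectors $P_\beta C_\beta^{-1/2}\zeta_i$. For $a=\sum_ix_ia_i$,

$$\langle a,C_\beta^{-1}a\rangle\ge\eta^2\,x'G_\beta x .$$

These vectors are independent and Gaussian. Their common covariance is at most $I$ and has trace between $N(\beta)-k$ and $N(\beta)$. Hence $EG_\beta\ge(N(\beta)-k)I$, and each entry of $G_\beta$ has variance at most $2N(\beta)$.

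Choose $\beta_j$ with $N(\beta_j)=j^2$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $G_{\beta_j}\ge\frac12N(\beta_j)I$ for all large $j$. For $\beta_{j+1}\le\beta\le\beta_j$ we have $C_\beta^{-1}\ge C_{\beta_j}^{-1}$ and $N(\beta)\le4N(\beta_j)$. Since $\|a\|^2\le\|x\|^2\sum_i\|a_i\|^2$, the span is rough. QED.

## 5.3 Proof of Theorem 3

The operator $\rho$ is a centered Gaussian element of the space of Hilbert–Schmidt operators. Hence $\|\rho\|_2<1$ with positive probability. Every $O_P$ bound below remains valid after conditioning on stability.

We first check the condition on $M$. The operator $\Gamma_\beta^{-1/2}\rho^hC^{1/2}$ is a contraction, so

$$\|\Gamma_\beta^{-1/2}\rho^hC^{1/2}\|_2^2\le\|\Gamma_\beta^{-1/2}\rho^hC^{1/2}\|_1\le\|C_\beta^{-1/2}\rho\|_2\,\|\rho^{h-1}\|\,\|C^{1/2}\|_2 .$$

For each stable $\rho$ this gives $M(\beta)^2=O(\|C_\beta^{-1/2}\rho\|_2)$. Now $E\|C_\beta^{-1/2}\rho\|_2^2=N(\beta)\sum_i\|b_i\|^2$. Markov's inequality and the Borel–Cantelli lemma along $N(\beta)=2^j$, together with monotonicity, give $\|C_\beta^{-1/2}\rho\|_2^2=O(N(\beta)^{3/2})$ almost surely. So Theorem 1 applies to almost every stable $\rho$. By dominated convergence, its conclusion also holds under the joint law. It remains to bound $\psi$ and $K$.

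Let $k=k_n$ attain the minimum in the theorem, so that $k=o(n)$. Put $d_k=\sum_{i>k}\langle b_i,Cb_i\rangle$. Write $\rho=\rho_1+\rho_2$, where $\rho_1$ contains the first $k$ terms. We claim that, if a bounded operator $\Lambda$ depends only on $a_1,\dots,a_k$, then

$$\|\Lambda\rho_2\|_{\Gamma,2}^2=O_P\big(d_k\operatorname{tr}(\Lambda C\Lambda')\big). \tag{8}$$

Since $\Gamma\le C+\|\Gamma\|\rho\rho'$, the left side is at most

$$\|\Lambda\rho_2C^{1/2}\|_2^2+2\|\Gamma\|\big(\|\Lambda\rho_2\rho_1\|_2^2+\|\Lambda\rho_2^2\|_2^2\big).$$

The random variable $\|\Gamma\|$ is finite and does not depend on $n$. We compute the expectations of the three squared norms given $a_1,\dots,a_k$, before conditioning on stability.

The first equals $d_k\operatorname{tr}(\Lambda C\Lambda')$. The second equals $\operatorname{tr}(\Lambda C\Lambda')\sum_{i>k}\|\rho_1'b_i\|^2$, and this sum has mean at most $d_k\sum_j\|b_j\|^2$. For the third, note that $\Lambda\rho_2^2$ is a quadratic form in Gaussian variables. Its mean $\sum_{i>k}|\Lambda Cb_i\rangle\langle b_i|$ has squared norm at most $d_k\operatorname{tr}(\Lambda C\Lambda')\sum_j\|b_j\|^2$. By Wick's formula, its variance is at most $2E\|\Lambda\rho_2\bar\rho_2\|_2^2$, where $\bar\rho_2$ is an independent copy of $\rho_2$. This is at most twice the preceding bound, and (8) follows.

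Take $\beta=\beta_n^+$ and $A_k=(a_1,\dots,a_k)$. For a unit vector $x$, the variable $x'A_k'C_\beta^{-1}A_kx$ is a weighted chi-square with mean $N(\beta)$ and weights at most one. By Bernstein's inequality, it differs from its mean by more than $N(\beta)/4$ with probability at most $2e^{-cn}$. A union bound over a $1/4$-net of size $9^k$ shows that $A_k'C_\beta^{-1}A_k\ge\frac12N(\beta)I$ with probability tending to one. Put

$$L=A_k(A_k'C_\beta^{-1}A_k)^{-1}A_k'C_\beta^{-1},$$

with $L=0$ if $k=0$. Then $L\rho_1=\rho_1$ and $\operatorname{tr}(LC_\beta L')\le2\|A_k\|_2^2/N(\beta)=O_P(k/n)$. By (8) with $\Lambda=I-L$,

$$\psi(\beta_n^+)\le\psi(\beta_n^+,L)=O_P(k/n+d_k).$$

Next take $\beta=\beta_n^-$. The number $K(\beta)$ is the squared Hilbert–Schmidt norm of the contraction $\Gamma_\beta^{-1/2}\rho\Gamma^{1/2}$. Projecting on the span of $\Gamma_\beta^{-1/2}a_i$, $i\le k$, and on its complement gives $K(\beta)\le k+\|C_\beta^{-1/2}\rho_2\|_{\Gamma,2}^2$. By (8), this is $k+O_P(nd_k)$. QED.

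## 5.4 Proof of Theorem 4

**Proof of Theorem 4a):** On $\mathcal P$ we have $M(\beta)\le2$, $\|\rho^h\|\le2^{-h}$ and $N(\beta)\asymp\beta^{-1/p}$ for $\beta\le1$. The norms $\|A\|$, $\|B\|$ and $\|(A'A)^{-1}\|$ are uniformly bounded. Hence all bounds in Lemmas 1–5 are uniform over $\mathcal P$. Furthermore, $\beta_n^+\asymp n^{-p}$ and $\psi_n\lesssim n^{-\kappa}$. For $\alpha=r_n$ we get

$$x_n^2\lesssim\alpha+n^{-1-\kappa}\alpha^{-1/p}\lesssim r_n .$$

Lemmas 4 and 5 give the claim. QED.

**Proof of Theorem 4b):** We construct two priors, each of which gives $\mathcal P$ probability tending to one. Let $e_0,e_1,\dots$ be an orthonormal basis, and let $\xi_t=(\xi_{tj})_{j\ge1}$ be standard Gaussian scores. Put $q=16n$ and $J=\lfloor n^{(1+\kappa)/(p+1)}\rfloor\le n$. Define

$$\varepsilon_t=\langle u,\xi_t\rangle e_0+\sum_{j\ge1}j^{-p/2}\xi_{tj}e_j,\qquad\rho=|e_0\rangle\langle b|,\qquad b=\tfrac14e_1+\sum_{J<j\le2J}j^{p/2}\theta_je_j .$$

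Here $u_1,\dots,u_q$ are $N(0,q^{-1-\kappa})$, and $\theta_{J+1},\dots,\theta_{2J}$ are $N(0,v)$ with $v=(2J)^{-p}/(16J)$. All are independent, and the other coordinates of $u$ and $\theta$ are zero. Since $\rho^2=0$, the operator $\rho$ is always stable.

With probability tending to one, $\|u\|^2\le2q^{-\kappa}$ and $\|\theta\|^2\le2Jv$. We check that the process then belongs to $\mathcal P$. We have $\|b\|^2\le3/16$ and $\operatorname{tr}S\ge1/16$. The positive eigenvalues of $C$ are those of $\operatorname{diag}(j^{-p})+|u\rangle\langle u|$, and they satisfy the required bounds by interlacing. To bound $\psi$, take $L=|e_0\rangle\langle w|$ with either $w=e_0$ or $w=e_0-\sum_jj^{p/2}u_je_j$. Both choices give $L\rho=\rho$, so for $\beta\le1$

$$\psi(\beta)\le\beta+\|u\|^2\min(1,\beta q^p)\le3\beta^{\kappa/p}.$$

Reveal $\xi_0,\dots,\xi_n$ to the forecaster. The remaining information in the sample is

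$$y_t=\langle\theta,\xi_{t-1}\rangle+\langle u,\xi_t\rangle,\qquad t=1,\dots,n .$$

In matrix form $y=\Xi_1\theta+\Xi_2u$, where $\Xi_1$ and $\Xi_2$ are standard Gaussian matrices of sizes $n\times J$ and $n\times q$. With probability tending to one, $\Xi_1'\Xi_1\le9nI$ and $\Xi_2\Xi_2'\ge(q/4)I$. Given the scores, the vector $\Xi_2u$ then has covariance at least $q^{-\kappa}I/4$. The posterior law of $\theta$ is thus Gaussian, with precision at most $v^{-1}+36nq^\kappa\lesssim n^{1+\kappa}$.

The coordinate $\langle e_0,\rho f_n\rangle=\xi_{n1}/4+\langle\theta,\xi_n\rangle$ therefore has a Gaussian posterior. With probability tending to one, its variance is

$$\gtrsim Jn^{-1-\kappa}\asymp n^{-(1+\kappa)p/(p+1)} .$$

Any forecast misses this coordinate by half a standard deviation with posterior probability greater than $0.6$. This proves the claim for $\kappa\le1/p$.

For $\kappa>1/p$, take $u=0$ and $\rho=\frac14|e_0+\vartheta e_2\rangle\langle e_1|$ with $\vartheta\sim N(0,1/n)$. If $|\vartheta|\le1$, the choice $L=|e_0+\vartheta e_2\rangle\langle e_0|$ gives $\psi(\beta)\le2\beta$, and the process belongs to $\mathcal P$. Reveal the scores $\xi_{t1}$. The parameter enters the data only through $\langle e_2,f_t\rangle=\vartheta\xi_{t-1,1}/4+2^{-p/2}\xi_{t2}$. Its posterior is Gaussian, with variance $\gtrsim1/n$ with probability tending to one. The target $\langle e_2,\rho f_n\rangle=\vartheta\xi_{n1}/4$ then has posterior variance $\gtrsim\xi_{n1}^2/n$. The claim follows for small $c$. QED.

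## 5.5 Proof of Theorem 5

Put $m=n-1$. Since $\rho$ has rank one, $M$ is bounded. By Lemma 1, we may assume that (6) holds at a level $\gamma\asymp n^{-p}$.

**Lemma 6** *With probability tending to one, $\|Xv\|\lesssim\|\Gamma^{1/2}v\|$ for all $v\in\operatorname{Im}X'$.*

**Proof:** Let $q=16m+1$, and let $P_q$ project on the span of $e_1,\dots,e_q$. If $y\perp a$, then $\langle y,f_t\rangle=\langle y,\varepsilon_t\rangle$. So, in a $\Gamma$-orthonormal basis of $\operatorname{Im}P_q\cap a^\perp$, the map $\sqrt m\,X$ is a standard Gaussian matrix with $m$ rows and at least $16m$ columns. With probability tending to one, its smallest singular value is at least $\sqrt m$. Every $x\in\mathbb R^m$ then equals $Xy$ for some $y\in\operatorname{Im}P_q$ with $\|\Gamma^{1/2}y\|\le\|x\|$.

For $v=X'x$ this gives $\|x\|^2=\langle y,v\rangle\le\lambda_q^{-1}\|x\|\,\|\Gamma^{1/2}v\|$. By (6), $\|(I-P_q)X'\|^2\lesssim\lambda_q\asymp\gamma$. Hence

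$$\|v\|^2\le\lambda_q^{-1}\|\Gamma^{1/2}v\|^2+\|(I-P_q)X'\|^2\|x\|^2\lesssim\gamma^{-1}\|\Gamma^{1/2}v\|^2 .$$

Another application of (6) finishes the proof. QED.

Let $r_n=n^{-(p+2s)/(p+2s+1)}$ and $\mu=A_0n^{-p/(p+2s+1)}$, where $A_0$ is a large constant. Then

$$\nu^2:=\mu^{-1/p}/n=A_0^{-1/p}r_n,\qquad\mu^{1+2s/p}=A_0^{1+2s/p}r_n .$$

Orthogonality of martingale differences gives $E\|\Gamma_\mu^{-1/2}X'Z\|_2^2=m^{-1}\operatorname{tr}C\operatorname{tr}(\Gamma\Gamma_\mu^{-1})\lesssim\nu^2$. So, with probability at least $1-\eta/2$,

$$\|\Gamma_\mu^{-1/2}X'Z\|_2\lesssim\nu . \tag{9}$$

From here on, constants may depend on $\eta$ but not on $A_0$. None of the events that we use depends on $P$, $g$ or $\alpha$.

Take an estimator (3), and put $\mathcal L=\|\check\rho-\rho\|_{\Gamma,2}$. We may assume that $\mathcal L^2\le r_n$. Let $u=Pa$ and $\vartheta=\langle a,u\rangle$. Since $(I-P)\check\rho=0$, we have $\|u-a\|^2\langle b,\Gamma b\rangle\le r_n$. Thus $u\to a$ and $\vartheta\to1$. With $U=X'Zu$ and $r(\lambda)=1-\lambda g(\lambda)$,

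$$h:=(\check\rho-\rho)'u=g(\hat\Gamma)U-\vartheta\,r(\hat\Gamma)b,\qquad\|\Gamma^{1/2}h\|\le\mathcal L .$$

Let $b_0$ be the projection of $b$ on $\operatorname{Ker}X$. Then $h+\vartheta b_0\in\operatorname{Im}X'$, and $\|\Gamma^{1/2}b_0\|^2\lesssim\gamma$ by (6). Lemma 6 gives $\|Xh\|\lesssim\mathcal L+\gamma^{1/2}$. Since $\gamma=o(r_n)$, it suffices to bound $\|Xh\|+\|\Gamma^{1/2}h\|$ below by a positive multiple of $r_n^{1/2}$.

*Case 1: $\alpha\ge\mu$.* For both filters, $\lambda g(\lambda)^2\le2/(\lambda+\mu)$, and $r(\lambda)\ge1/2$ when $\lambda<\mu$. Put $b_-=\mathbf 1\{\hat\Gamma<\mu\}b$. By (6) and (9),

$$\|Xh\|\ge\tfrac\vartheta2\|Xb_-\|-O(\nu).$$

Let $\omega$ be a small constant and $J=\lceil(\omega\mu)^{-1/p}\rceil$. Let $y$ be the projection of $b$ on the span of $e_j$, $J<j\le2J$. Then $\langle y,b\rangle=\|y\|^2\asymp(\omega\mu)^{2s/p}$. Since $2s<p$, we also have $\langle b,\Gamma_\mu^{-1}b\rangle\lesssim\mu^{2s/p-1}$. Therefore

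$$|\langle y,b-b_-\rangle|\le\|Xy\|\,\big(2\langle b,\hat\Gamma_\mu^{-1}b\rangle\big)^{1/2}\lesssim\omega^{1/2}\mu^{s/p}\|y\|\lesssim\omega^{1/2-s/p}\|y\|^2 .$$

Fix $\omega$ so small that $\langle y,b_-\rangle\ge\|y\|^2/2$. Then $\|\Gamma^{1/2}b_-\|^2\ge\lambda_{2J}\|y\|^2/4\gtrsim\mu^{1+2s/p}$. By (6), a bound of the same order holds for $\|Xb_-\|^2$. For large $A_0$ this dominates the term $O(\nu)$, which settles the case.

*Case 2: $\alpha<\mu$.* Let $\omega$ be another small constant, and let $J=\lfloor(\mu/\omega)^{-1/p}\rfloor$. Let $V$ consist of the vectors in the span of $e_1,\dots,e_J$ that are orthogonal to $a$, $Ca$ and $b$. The restriction of $X$ to $V$ is Gaussian and independent of $Za$. Hence, given $Za$, the maximum of $\langle y,X'Za\rangle^2$ over $y\in V$ with $\|\Gamma^{1/2}y\|=1$ has the law of $\|Za\|^2\chi^2_{\dim V}/m$. Here $\|Za\|^2\to\langle a,Ca\rangle>0$ and $\dim V\ge J-3$.

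Let $y$ be a maximizer. We have $\|y\|^2\le\lambda_J^{-1}\lesssim\omega/\mu$, so $\|\Gamma_\mu^{1/2}y\|$ and $\|Xy\|$ are bounded. By (9), replacing $a$ with $u$ changes $\langle y,X'Za\rangle$ by $o(\nu)$. Thus, with probability tending to one on the event (9),

$$|\langle y,U\rangle|\gtrsim(J/n)^{1/2}\asymp\omega^{1/(2p)}\nu . \tag{10}$$

For the ridge filter, $\hat\Gamma_\alpha h=U-\alpha\vartheta b$. As $y\perp b$,

$$|\langle y,U\rangle|\le\|Xy\|\,\|Xh\|+\alpha\lambda_J^{-1}\|\Gamma^{1/2}h\|\lesssim\|Xh\|+\|\Gamma^{1/2}h\| ,$$

and (10) gives the required bound.

For the cut-off filter, put $Q=\mathbf 1\{\hat\Gamma\ge\mu\}$. Then $QU=Q\hat\Gamma h$, so

$$|\langle y,U\rangle|\le\|Xy\|\,\|Xh\|+\|y\|(2\mu)^{1/2}\|\hat\Gamma_\mu^{-1/2}U\|\lesssim\|Xh\|+\omega^{1/2}\nu .$$

Since $p>1$, for small $\omega$ the last term is less than half of the lower bound in (10). Hence $\|Xh\|\gtrsim\nu$. QED.

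# 6 REFERENCES

ANDERSON, T. W. (1951). Estimating Linear Restrictions on Regression Coefficients for Multivariate Normal Distributions. *Ann. Math. Statist.* **22** 327-351.

BILLINGSLEY, P. (1961). The Lindeberg–Lévy Theorem for Martingales. *Proc. Amer. Math. Soc.* **12** 788-792.

BOSQ, D. (2000). *Linear Processes in Function Spaces: Theory and Applications*. Springer, New York.

BOX, G. E. P. AND G. C. TIAO (1977). A Canonical Analysis of Multiple Time Series. *Biometrika*. **64** 355-365.

CRAMBES, C. AND A. MAS (2013). Asymptotics of Prediction in Functional Linear Regression with Functional Outputs. *Bernoulli*. **19** 2627-2651.

DELAIGLE, A. AND P. HALL (2012). Achieving Near Perfect Classification for Functional Data. *J. R. Stat. Soc. Ser. B.* **74** 267-286.

DIDERICKSEN, D., KOKOSZKA, P. AND X. ZHANG (2012). Empirical Properties of Forecasts with the Functional Autoregressive Model. *Comput. Statist.* **27** 285-298.

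HE, G., MÜLLER, H.-G., WANG, J.-L. AND W. YANG (2010). Functional Linear Regression via Canonical Analysis. *Bernoulli*. **16** 705-729.

KAKADE, S. M. AND D. P. FOSTER (2007). Multi-View Regression via Canonical Correlation Analysis. *Proceedings of COLT 2007*. 82-96.

KARGIN, V. AND A. ONATSKI (2008). Curve Forecasting by Functional Autoregression. *J. Multivariate Anal.* **99** 2508-2526. (We refer to the version of February 1, 2007.)

KRAHMER, F., MENDELSON, S. AND H. RAUHUT (2014). Suprema of Chaos Processes and the Restricted Isometry Property. *Comm. Pure Appl. Math.* **67** 1877-1904.

LEURGANS, S. E., MOYEED, R. A. AND B. W. SILVERMAN (1993). Canonical Correlation Analysis when the Data are Curves. *J. R. Stat. Soc. Ser. B.* **55** 725-740.

MAS, A. AND A. ROCHE (2026). Minimax Prediction in the Functional Autoregressive Model. arXiv:2607.04823.

MAURER, A., PONTIL, M. AND B. ROMERA-PAREDES (2016). The Benefit of Multitask Representation Learning. *J. Mach. Learn. Res.* **17**(81) 1-32.

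OTTO, S. AND L. WINTER (2026). Estimation and Inference in Dynamic Function-on-Function Linear Regression. arXiv:2503.12611, version of December 2026.

PAUL, D., BAIR, E., HASTIE, T. AND R. TIBSHIRANI (2008). "Preconditioning" for Feature Selection and Regression in High-Dimensional Problems. *Ann. Statist.* **36** 1595-1618.

TALAGRAND, M. (2005). *The Generic Chaining*. Springer, Berlin.

VERSHYNIN, R. (2012). Introduction to the Non-Asymptotic Analysis of Random Matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press. 210-268.

VINOD, H. D. (1976). Canonical Ridge and Econometrics of Joint Production. *J. Econometrics*. **4** 147-166.
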